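# Law-Invariant Multistage Distributionally Robust Optimization under Stagewise Independence: Time-Consistent Models and Radius-Free Policies

Claude

*Autonomous unpublished manuscript*

Gao, Arora and Huang showed that an $\infty$-nested distance ball around a stagewise independent scenario tree yields a static robust problem with an equivalent dynamic program. We prove a converse. We consider all models in which nature reweights the nominal paths and displaces them non-anticipatively. The price depends only on the joint law of weight and distance, and is nondecreasing in the distance. We set aside models that always charge at least the worst nominal scenario. Any other model is time consistent on all stagewise independent trees, including trees with unperturbable side information, if and only if it is equivalent to relative entropy plus an additive transport penalty. Thus the $\infty$-nested ball is the only nondegenerate time-consistent ambiguity set in this class, and none remains if dependent trees or anticipation are allowed.

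We then consider stagewise independent convex problems with complete recourse and bounded stage costs. For a fixed path metric, we construct one policy that is optimal within $\widetilde O(\sqrt T)$ over $T$ stages for every model that depends only on the law of the weight and the reweighted law of the distance. These include nested distance balls, $\phi$-divergence balls and static Average Value at Risk, at every radius or level. The order $\sqrt T$ cannot be improved.

## 1. Introduction

A multistage distributionally robust problem can be posed in two ways. The *static* formulation hedges against distributions of the whole data path. The *dynamic* formulation composes one-period worst cases. The first is easier to interpret and the second is easier to solve, so models for which they agree are valuable.

Gao et al. (2024) found such a model. Around a stagewise independent nominal tree, the $\infty$-nested distance ball decomposes into one-period Wasserstein balls. For $p<\infty$, the $p$-nested distance *penalty* decomposes in the same way. As they point out, the ambiguity sets previously known to work for generic multistage linear programs were the singleton and the set of all distributions.

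### 1.1. Challenges in Recognizing a Time-Consistent Model

Their result has three restrictions. The nominal tree is stagewise independent, the transport is non-anticipative, and a hard radius requires $p=\infty$. It is natural to hope that another distance, or a suitable mixture of transport and reweighting, would remove one of them.

Some notion of "static" is needed to decide this, because any composition of one-period sets is formally a set of path distributions. We use a feature shared by divergence and transport models: the price of a perturbation depends only on the distribution of how much complete paths are reweighted and how far they are moved.

*Question 1: Which models of this kind have an equivalent dynamic formulation, and which of the three restrictions are necessary?*

### 1.2. Challenges in Committing to One Model

Many useful static models have no dynamic form. Examples are Average Value at Risk (AVaR) of the total cost and a budget on the total perturbation of each path. Even with a time-consistent model, one must choose a radius before computing a policy.

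*Question 2: How well do the policies of time-consistent models solve the other static models, and must the model and its radius be known?*

### 1.3. Our Contributions

(I) We answer Question 1 in Section 3. Call a model *extreme* if it always charges at least the worst nominal scenario. A non-extreme model is time consistent on all stagewise independent trees exactly when it is equivalent to a relative entropy penalty plus an additive transport penalty (Theorem 1). We assume no convexity, continuity or integral form of the price. The trees may carry unperturbable side information, although this is unnecessary for coercive models.

All three restrictions are then necessary within this class. The only non-extreme time-consistent ambiguity sets are $\infty$-nested balls, with radii $0$ and $\infty$ giving the two classical cases. With dependent trees or anticipative transport, only the entropic risk measure and the expectation remain (Theorem 2).

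(II) We answer Question 2 in Section 4, under stagewise independence, convexity, complete recourse and stage costs in $[0,1]$. Fix the path metric. One policy, assembled from at most $(T+1)^2$ dynamic programs, is optimal within $\widetilde O(\sqrt T)$ for every *separated* model simultaneously (Theorem 3). Separated models depend only on the law of the weight and the reweighted law of the distance. We also give a formula for all their optimal values, to the same accuracy. Dimensions and radii do not enter the error, and the order $\sqrt T$ is necessary (Proposition 2).

### 1.4. Related Literature

*On time consistency.* Without transport, Theorem 1 reduces to the convex case of the theorem of Kupper and Schachermayer (2009). Shapiro (2012) treats coherent risk measures, and Beiglböck et al. (2026) prove a two-period version. Steps 1 and 2 of our proof recover this known result in the finite form we need. Benyamine et al. (2026) give a related classification for random transition kernels. These results concern functionals of the law of the loss. Transport models are not of that type, since they evaluate the loss at unseen data.

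*On transport models.* Recursions for causal and nested transport appear in Backhoff et al. (2017), Gao et al. (2024) and Jiang (2024). Mirmominov and Wiesel (2024) obtain a recursion for finite $p$ by constraining each node separately, which lies outside our class. Entropy penalties in robust control are due to Hansen and Sargent (2001). One-period combinations of divergence and transport are studied by Dupuis and Mao (2022) and Blanchet et al. (2023). Proposition 1 combines these known ingredients. Our contribution is its converse.

*On the tools in Section 4.* We combine policies by exponential weights (Cesa-Bianchi and Lugosi 2006), controlling switches as in Geulen et al. (2010). Games with an observed budget appear in Mannor et al. (2016). Bounding a duality gap by the Shapley–Folkman lemma is due to Aubin and Ekeland (1976), and we apply that idea recursively in time. Proposition 2 adapts the trade-off studied by Even-Dar et al. (2008).

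Section 2 defines the models, Sections 3 and 4 state the results, and Section 5 concludes. The main proofs are in the Supplementary Material.

## 2. Law-Invariant Static Models

### 2.1. Perturbations and Their Prices

Fix $T\ge2$ and $q\in[1,\infty]$. All $T$ stages may be random. An *instance* consists of metric spaces $(\Xi_t,\mathsf d)$, $t\in[T]$, and a finitely supported nominal law $\widehat{\mathbb P}$ on their product $\Xi_{[T]}$. It is *finite* if every $\Xi_t$ is finite. We allow $\mathsf d=\infty$ to represent exact side information, such as a regime label, that cannot be perturbed. Throughout, $0\cdot\infty=0$.

A *perturbation* is a finitely valued random triple $(\widehat\xi,\xi,W)$ such that $\widehat\xi\sim\widehat{\mathbb P}$, $W\ge0$, $\mathbb EW=1$,

$$D:=\big\|(\mathsf d(\widehat\xi_t,\xi_t))_{t\in[T]}\big\|_q<\infty,$$

and

$$\operatorname{Law}(\widehat\xi_{t+1}\mid\widehat\xi_{[t]},\xi_{[t]})=\widehat{\mathbb P}_{t+1\mid\widehat\xi_{[t]}},\qquad t<T. \tag{1}$$

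Nature moves the path $\widehat\xi$ to $\xi$ and gives it weight $W$. Condition (1) is non-anticipativity. Finite supports let us use arbitrary bounded losses without measurability assumptions.

**Definition 1 (Model).** A *model* is a price $F(W,D)\in[0,\infty]$, defined for finitely valued pairs with $W,D\ge0$ and $\mathbb EW=1$, such that

(I) $F$ depends only on the joint law of $(W,D)$;

(II) $F(1,0)=0$, and $F(W,D')\le F(W,D)$ whenever $D'\le D$.

The robust risk of a bounded loss $Z:\Xi_{[T]}\to\mathbb R$ is

$$\rho_F(Z):=\sup\big\{\mathbb E[WZ(\xi)]-F(W,D)\big\}, \tag{2}$$

where the supremum is over perturbations.

The functional $\rho_F$ is monotone, convex and translation equivariant, and it dominates the nominal expectation. Two models are *equivalent* if they have the same $\rho_F$ on every instance. A model is

- an *ambiguity set* if $F$ takes only the values $0$ and $\infty$;
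- *extreme* if $\rho_F(Z)\ge\max_{\operatorname{supp}\widehat{\mathbb P}}Z$ for every instance and loss;
- *separated* if $F$ depends only on the law of $W$ and on the law of $D$ under $\mathbb Q(\cdot):=\mathbb E[W\mathbf 1_{\cdot}]$.

**Example 1.** The following ambiguity sets, and their penalized versions, are separated models.

| Model | Constraint |
|---|---|
| $\phi$-divergence ball | $\mathbb E\phi(W)\le r$, $D=0$ |
| Static AVaR | $W\le1/\alpha$, $D=0$ |
| $p$-nested ball ($q=p$) | $W=1$, $\lVert D\rVert_{L^p}\le\vartheta$ |
| Pathwise budget | $W=1$, $D\le\vartheta$ |
| Prokhorov-type ball | $W=1$, $\Pr(D>\vartheta)\le\alpha$ |
| Divergence with transport | $\mathbb E\phi(W)\le r$, $\mathbb E[WD^p]\le\vartheta^p$ |

The nested distance also imposes (1) in the reverse direction. For stagewise independent $\widehat{\mathbb P}$ this makes no difference (cf. Backhoff et al. 2017). Indeed, regenerate the coupling with the kernels $\operatorname{Law}(\widehat\xi_t,\xi_t\mid\xi_{[t-1]})$. The result is bi-causal, and it preserves the law of $\xi$ and of each pair $(\widehat\xi_t,\xi_t)$. For dependent trees, we always use the one-sided condition (1). ♣

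### 2.2. Time Consistency

**Definition 2 (Time consistency).** A functional $\rho$ is *decomposable* if there are monotone, translation equivariant functionals $\rho_{t|h}$, $h\in\Xi_{[t-1]}$, vanishing at zero, such that $\rho(Z)=Z_0$ for all bounded $Z$, where

$$Z_T=Z,\qquad Z_{t-1}(h)=\rho_{t|h}\big(Z_t(h,\cdot)\big).$$

A model is *time consistent* if $\rho_F$ is decomposable on every finite stagewise independent instance.

The one-period functionals may depend arbitrarily on the instance and on the observed history.

**Remark 1 (Linear programs).** On a finite instance, decomposability already follows if the static and dynamic optimal values agree for all linear programs whose right-hand sides are functions of $\xi_t$. Given $Z$, use equality constraints to record in the state the indicator vector $e_t$ of each $\xi_t$. At the last stage, minimize $y$ subject to

$$y\ge Z(\omega)-(\max Z-\min Z)\textstyle\sum_t\big(1-e_t(\omega_t)\big),\qquad\omega\in\Xi_{[T]}.$$

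The optimum on each path is $Z(\xi)$, so the two optimal values are $\rho(Z)$ and $Z_0$. ♣

## 3. Classification of Time-Consistent Models

### 3.1. Entropy–Transport Models

For $\tau\in(0,\infty)$, let $\mathsf e_\tau(Y):=\tau\log\mathbb Ee^{Y/\tau}$. Let $\mathsf e_0$ be the maximum and $\mathsf e_\infty$ the expectation. Define a family $\mathcal C_q$ of costs on $[0,\infty)$ as follows.

- For $q<\infty$, it consists of $c(s)=\lambda s^q$ with $\lambda\in[0,\infty]$.
- For $q=\infty$, it consists of the functions equal to $0$ on an interval containing zero and to $\infty$ elsewhere.

We set $c(\infty)=\infty$. Every such cost satisfies $c(D)=\sum_tc(\mathsf d(\widehat\xi_t,\xi_t))$. Write $\rho_{\tau,c}$ for the robust risk of the model

$$F_{\tau,c}(W,D):=\tau\,\mathbb E[W\log W]+\mathbb E[Wc(D)].$$

**Proposition 1.** *Let $\tau\in[0,\infty]$ and $c\in\mathcal C_q$. On every instance,*

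$$\rho_{\tau,c}(Z)=\sup_{\xi}\ \mathsf e_\tau\big(Z(\xi)-c(D)\big), \tag{3}$$

*where $\xi$ ranges over the displacements satisfying (1). It suffices to use those with $c(D)<\infty$ in which each $\xi_t$ is a function of $\widehat\xi_{[t]}$. If $\widehat{\mathbb P}$ is stagewise independent, then $\rho_{\tau,c}$ is the composition of*

$$\rho_t^{\tau,c}(f):=\mathsf e_\tau\Big(\sup_{\zeta\in\Xi_t}\big\{f(\zeta)-c(\mathsf d(\widehat\xi_t,\zeta))\big\}\Big),\qquad\widehat\xi_t\sim\widehat{\mathbb P}_t. \tag{4}$$

The case $\tau=\infty$ is the recursion of Gao et al. (2024).

### 3.2. The Converse

**Theorem 1.** *A non-extreme model is time consistent if and only if it is equivalent to $F_{\tau,c}$ for some $\tau\in(0,\infty]$ and $c\in\mathcal C_q$.*

Three observations drive the proof. First, law invariance forces the reweighting to be entropic. Second, a law-invariant price cannot distinguish nature's randomization from nominal randomness, which forces displacements to be priced path by path. Third, the decision maker sees $\xi_1$ but not how far it was moved. The price of later moves therefore cannot depend on that distance, and this gives additivity. The proof is in Appendix EC.2.

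**Corollary 1.** *A non-extreme ambiguity set is time consistent if and only if it is equivalent to $\{W=1,\ D\le\vartheta\}$ or, for $\vartheta>0$, to $\{W=1,\ D<\vartheta\}$, where either $q=\infty$ and $\vartheta\in[0,\infty]$, or $q<\infty$ and $\vartheta\in\{0,\infty\}$.*

Radius zero gives the singleton. When all distances are finite, radius $\infty$ gives the worst case over all paths. Every other case is an $\infty$-nested ball.

**Remark 2 (Side information).** Call $F$ *coercive* if, for every $M$,

$$\sup\{\mathbb E[W\mathbf 1_{D\ge L}]:F(W,D)\le M\}\to0\quad\text{as }L\to\infty.$$

For coercive models, it suffices to require decomposability on instances with finite distances; see Appendix EC.2. Every row of Example 1 except the Prokhorov-type ball is coercive. ♣

### 3.3. Dependence and Anticipation

**Theorem 2.** *Let $F$ be non-extreme. The following are equivalent.*

(I) *$\rho_F$ is decomposable on every finite instance, stagewise independent or not.*

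(II) *The functional obtained from (2) by dropping condition (1) is decomposable on every finite stagewise independent instance.*

(III) *There is $\tau\in(0,\infty]$ such that $\rho_F(Z)=\mathsf e_\tau(Z(\widehat\xi))$ on every instance.*

A model satisfying (III) gives no protection outside the nominal support. Within our class, a non-extreme model that protects against unseen paths therefore needs both stagewise independence and non-anticipativity to be decomposable in general.

## 4. One Policy for All Separated Models

We now optimize over policies $x=(x_t(\xi_{[t]}))_{t\in[T]}$. The initial state $x_0$ is given, and the total cost is

$$K^x:=\sum_{t\in[T]}f_t(x_{t-1},x_t,\xi_t).$$

**Assumption 1 (Stagewise independence).** *The nominal law is a product of laws $\widehat{\mathbb P}_t$ whose atoms have probability at least $p_{\min}$.*

**Assumption 2 (Complete recourse and bounded costs).** *The decision $x_t$ may be any point of a compact convex set $X_t\subset\mathbb R^{n_t}$. Each $f_t$ takes values in $[0,1]$ and is continuous and jointly convex in $(x_{t-1},x_t)$.*

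After scaling, Assumption 2 covers linear programs with bounded decisions and data whose linking and uncertain constraints have penalized slack variables. The spaces $\Xi_t$ need not be finite.

By Proposition 1, the model $F_{\tau,c}$ is solved by the dynamic program $g_{T+1}\equiv0$,

$$g_t(x):=\rho_t^{\tau,c}\Big(\min_{x'\in X_t}\{f_t(x,x',\cdot)+g_{t+1}(x')\}\Big). \tag{5}$$

The functions $g_t$ are lower semicontinuous, so the minima are attained. Let $x^{\tau,c}$ be a minimizing policy, and let $g(\tau,c):=g_1(x_0)$. Define

$$v(r,d):=\inf_{\tau\in[0,\infty],\,c\in\mathcal C_q}\{g(\tau,c)+\tau r+c(d)\},$$

$$\Phi(F):=\sup_{W,D}\big\{\mathbb E[W\,v(\log^+W,D)]-F(W,D)\big\}.$$

The last supremum is over the pairs in Definition 1 and involves no stages.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Set $\ell:=2+\log(1/p_{\min})$ and $\varepsilon_T:=C\sqrt{T\ell\log T}$, where $C$ is an absolute constant. There is a policy $x^\circ$ such that, for every separated model $F$,*

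$$\Phi(F)-\varepsilon_T\ \le\ \inf_x\rho_F(K^x)\ \le\ \rho_F(K^{x^\circ})\ \le\ \Phi(F)+\varepsilon_T.$$

*The policy does not depend on $F$. At each stage it takes a convex combination of the decisions of at most $(T+1)^2$ fixed policies $x^{\tau,c}$.*

With $N$ equally likely scenarios per stage, $\ell=2+\log N$.

**Example 2.** Static AVaR at tail probability $\alpha$ has $\Phi(F)=v(\log(1/\alpha),0)$. For $q<\infty$, the function $v(0,d)$ is concave in $d^q$. Hence the ball $\{W=1,\ \|D\|_{L^p}\le\vartheta\}$ has $\Phi(F)=v(0,\vartheta)$ for every $p\in[q,\infty]$. Imposing the budget on every path, rather than on average, changes the optimal value by at most $2\varepsilon_T$. ♣

The main difficulty is the first inequality in Theorem 3. Duality controls what nature spends on average, whereas $F$ may restrict its spending on every path. We bound this gap by splitting the horizon into 32 intervals. The Shapley–Folkman lemma confines the gap to three of them, and recursion gives the order $\sqrt{T\log T}$.

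**Proposition 2.** *For every $q$ and $T\ge4$, there is a problem satisfying Assumptions 1 and 2, with $p_{\min}\ge1/4$, in which every policy is suboptimal by at least $c_0\sqrt T$ for one of two $q$-nested balls. Here $c_0>0$ is an absolute constant.*

## 5. Concluding Remarks

Among non-extreme law-invariant models, the entropy–transport family contains all the time-consistent ones. Under Assumptions 1 and 2, it also solves every separated model up to an error of order $\sqrt T$ and logarithmic factors.

Our class excludes moment, kernel and Sinkhorn ambiguity sets, and we do not classify the extreme models further. Theorem 3 is most informative when robustness changes the total cost by more than $\sqrt T$, as it typically does with a fixed perturbation level per stage. It makes no claim about the cost of solving (5). Whether its logarithmic factors are necessary remains open.

# Supplementary Material

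Probability spaces are enlarged whenever additional randomization is needed.

## EC.1. Proof of Proposition 1

The Gibbs formula $\mathsf e_\tau(Y)=\sup_W\{\mathbb E[WY]-\tau\mathbb E[W\log W]\}$ gives (3). For a nominal history $\widehat h$ and an observed history $h$, set $V_T(\widehat h,h)=Z(h)$ and

$$V_{t-1}(\widehat h,h)=\mathsf e_\tau\Big(\sup_\zeta\big\{V_t((\widehat h,\widehat\xi_t),(h,\zeta))-c(\mathsf d(\widehat\xi_t,\zeta))\big\}\Big),\qquad\widehat\xi_t\sim\widehat{\mathbb P}_{t|\widehat h}.$$

Additivity of $c$, condition (1) and the tower property of $\mathsf e_\tau$ give $\mathsf e_\tau(Z(\xi)-c(D))\le V_0$. Choosing an $\epsilon$-maximizer $\zeta$ at each nominal node gives a displacement of the stated form with value at least $V_0-T\epsilon$. Under stagewise independence, backward induction shows that $V_t$ does not depend on $\widehat h$. This yields (4). □

## EC.2. Proofs for Section 3.2

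### EC.2.1. Proof of Theorem 1

Sufficiency follows from Proposition 1. For necessity, let $F$ be time consistent and non-extreme. In the two-stage instances below, all later spaces are singletons.

Let $S\subset[0,\infty)$ be finite and contain $0$. A *menu* is a function $S\to\mathbb R$. For a finitely valued random menu $V$, define

$$R(V):=\sup\{\mathbb E[WV(D)]-F(W,D)\}.$$

The supremum is over pairs $(W,D)$ jointly distributed with $V$, with $D\in S$. The functional $R$ is monotone and translation equivariant, and depends only on the law of $V$.

View a real random variable $X$ as a menu that is constant on $S$. By monotonicity of $F$,

$$R(X)=\varphi(X):=\sup_W\{\mathbb E[WX]-F(W,0)\}.$$

The functional $\varphi$ is convex and 1-Lipschitz in the uniform norm, and $\varphi\ge\mathbb E$.

*Step 1: Substitution.* Let $\Xi_1=[n]$, with infinite mutual distances and uniform nominal law. Let $\Xi_2=[k]\times S$, with distance $|s-s'|$ within each label $j\in[k]$ and infinite distance between labels. Its nominal law is uniform on $[k]\times\{0\}$.

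A loss is an array of menus $V_{ij}$. Write $V_i$ for row $i$, viewed as a random menu. Since $\xi_1=\widehat\xi_1$, condition (1) is automatic and the robust risk is $R(V)$. Losses depending only on $i$ show that the first-stage functional is $\varphi$. Thus

$$R(V)=\varphi\big(h_1(V_1),\dots,h_n(V_n)\big),\qquad h_i:=\rho_{2|i}.$$

Put a row $V'\ge0$ in position $i$ and zeros elsewhere. The left side does not depend on $i$. The right side is $\varphi(h_i(V')\mathbf 1_{\{i\}})$, with $h_i(V')\ge0$. The map $y\mapsto\varphi(y\mathbf 1_{\{i\}})$ is the same for all $i$. It is convex, vanishes at zero and is at least $y/n$, so it is strictly increasing on $[0,\infty)$. Hence $h_i(V')$ does not depend on $i$.

Putting $V'$ in every row now gives $h_i(V')=R(V')$, and translation removes the sign restriction. Taking common denominators, we obtain

$$R(V)=\varphi\big(R(V_I)\big) \tag{EC.1}$$

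whenever $V$ has the law of $V_i$ given $I=i$ and all probabilities are rational.

*Step 2: Reweighting is entropic.* All probabilities in this step are rational. By (EC.1), $\varphi$ is additive over independent sums. Let $B_{p,M}$ equal $0$ with probability $p>0$ and $-M$ otherwise. Set

$$\psi(p):=\lim_{M\to\infty}\varphi(B_{p,M})\in[-\infty,0].$$

An independent sum $B_{p,M}+B_{p',M}$ lies between $B_{pp',2M}$ and $B_{pp',M}$. Therefore $\psi(pp')=\psi(p)+\psi(p')$. Since $\psi$ is nondecreasing, $\psi(p)=\tau\log p$ for some $\tau\in[0,\infty]$.

If $\tau=0$, monotonicity gives $\varphi(X)=\max X$ for every finitely valued $X$. Taking $\xi=\widehat\xi$ in (2) then shows that $F$ is extreme. So $\tau>0$.

Suppose $\tau<\infty$, and let $X=\tau\log p_I$ with rational $p_i\in(0,1]$. By (EC.1),

$$\varphi(X)=\lim_M\varphi\big(\varphi(B_{p_I,M})\big)=\lim_M\varphi(B_{\mathbb Ep_I,M})=\mathsf e_\tau(X).$$

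Density and translation extend this identity to arbitrary values of $X$.

Suppose $\tau=\infty$. If $\varphi\ne\mathbb E$, there is $X$ with $\varphi(X)=0>\mathbb EX$. Let $Y_n$ be a random walk from zero with steps distributed as $X$, and let $\nu$ be its first positive time. By (EC.1), $\varphi(Y_{\nu\wedge n})=0$ for every $n$.

Negative drift gives $\Pr(\nu=\infty)>0$ and $Y_n\to-\infty$. Choose a rational $p<1$ with $1-p<\Pr(\nu=\infty)$. For every $M$ and all large $n$, the variable $Y_{\nu\wedge n}$ is stochastically dominated by $\max X+B_{p,M}$. Thus $\psi(p)\ge-\max X$, contradicting $\tau=\infty$.

In both cases, $\varphi=\mathsf e_\tau$.

*Step 3: Displacements are priced path by path.* Let $U$ be the restriction of $R$ to deterministic menus. Steps 1 and 2 give $R(V)=\mathsf e_\tau(U(V))$ for rational probabilities. For other probabilities, replace $V$ by a large positive or negative constant on a small event, chosen to make all probabilities rational. Monotonicity of $R$ and continuity of $\mathsf e_\tau$ give the same identity.

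Let $m_{s,M}$ be the menu equal to $0$ at $s$ and $-M$ elsewhere, and set

$$c(s):=-\lim_{M\to\infty}U(m_{s,M})\in[0,\infty].$$

In computing $U(m_{s,M})$, any distance other than $s$ can be replaced by zero. So $c(s)$ does not depend on $S$. Monotonicity of $F$ also shows that $c$ is nondecreasing, and $c(0)=0$.

For any menu $m$, monotonicity of $U$ gives $U(m)\ge\max_s\{m(s)-c(s)\}$. Conversely, take any pair $(W,D)$ and any jointly distributed, finitely valued real $Y$. Apply the identity for $R$ to the menu $Y+m_{D,M}$ and let $M\to\infty$. This gives

$$\mathbb E[WY]-F(W,D)\le\mathsf e_\tau\big(Y-c(D)\big). \tag{EC.2}$$

With $Y=m(D)$, we obtain $U(m)\le\max_s\{m(s)-c(s)\}$. Consequently,

$$R(V)=\mathsf e_\tau\Big(\max_{s\in S}\{V(s)-c(s)\}\Big). \tag{EC.3}$$

Using $c\ge0$ and optimizing (EC.2) over $Y$ also gives

$$F(W,D)\ge\tau\,\mathbb E[W\log W]. \tag{EC.4}$$

*Step 4: The cost is additive.* Write $a\oplus b=\|(a,b)\|_q$. We claim that $c(a\oplus b)=c(a)+c(b)$ for $a,b>0$. By monotonicity, we may assume $c(a)<\infty$.

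Take $\Xi_1=\{0,a\}$ with uniform nominal law, and $\Xi_2=\{0,b\}$ with nominal law $\delta_0$. Condition (1) is again automatic. Consider the loss $Z(0,\cdot)=y$, $Z(a,\cdot)=f$. Apply (EC.3) to the menu of largest losses attainable at each distance. With equal probabilities on the two arguments,

$$\rho_F(Z)=\mathsf e_\tau\big(\max\{y,u_0\},\ \max\{y-c(a),u_1\}\big), \tag{EC.5}$$

where

$$u_0=\max\{f(0)-c(a),\,f(b)-c(a\oplus b)\}\ \le\ u_1=\max\{f(0),\,f(b)-c(b)\}.$$

As a function of $y$, (EC.5) is constant up to $u_0$ and strictly increasing afterwards. It therefore determines $u_0$, and its constant value then determines $u_1$.

By decomposability, this function is unchanged when $f$ is replaced by the constant $h=\rho_{2|a}(f)$. For that constant, $(u_0,u_1)=(h-c(a),h)$. Hence $u_1-u_0=c(a)$ for every $f$. Taking $f(b)=0$ and $f(0)\to-\infty$ proves the claim.

For $q<\infty$, the function $s\mapsto c(s^{1/q})$ is additive and monotone, so $c(s)=\lambda s^q$. For $q=\infty$, we have $c(a)=2c(a)$, so $c$ takes only the values $0$ and $\infty$. Thus $c\in\mathcal C_q$.

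*Step 5: Equivalence on every instance.* Equations (EC.2) and (3) give $\rho_F\le\rho_{\tau,c}$.

For the reverse inequality, fix a map $\mathbb T(\widehat\xi)$ of the form in Proposition 1. Let $d$ be its random path distance, and put $Y=Z(\mathbb T(\widehat\xi))-c(d)$. Let $S$ consist of zero and the values of $d$. Define

$$V(s)=\begin{cases}Z(\mathbb T(\widehat\xi)),&s\ge d,\\ Y-1,&s<d.\end{cases}$$

By (EC.3), $R(V)=\mathsf e_\tau(Y)$. Choose a maximizing sequence $(W_n,D_n)$, jointly distributed with $\widehat\xi$. By (EC.2),

$$\mathbb E[W_nV(D_n)]-F(W_n,D_n)\le\mathsf e_\tau(Y-\mathbf 1_{D_n<d}).$$

Since $\tau>0$, it follows that $\Pr(D_n<d)\to0$. The prices $F(W_n,D_n)$ are eventually bounded, so (EC.4) makes the weights uniformly integrable.

Because $\widehat\xi$ takes finitely many values, we can choose events $E_n\subset\{D_n\ge d\}$ that are independent of $\widehat\xi$ and satisfy $\Pr(E_n)\to1$. Set $\xi=\mathbb T(\widehat\xi)$ on $E_n$ and $\xi=\widehat\xi$ elsewhere, keeping the weight $W_n$. Independence ensures (1).

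The resulting distance is at most $D_n$, so the price does not increase. The payoff differs from $\mathbb E[W_nV(D_n)]$ by at most a fixed multiple of $\mathbb E[W_n\mathbf 1_{E_n^c}]$, which tends to zero. Therefore $\rho_F(Z)\ge\mathsf e_\tau(Y)$. Taking the supremum over $\mathbb T$ completes the proof. □

### EC.2.2. Proofs of Corollary 1 and Remark 2

For an ambiguity set, $R$ is positively homogeneous. By (EC.3), this forces $\tau=\infty$ and forces $c$ to take only the values $0$ and $\infty$. These are the cases in Corollary 1, and Proposition 1 shows that each is time consistent.

For Remark 2, take a finite stagewise independent instance. Replace its infinite distances by a number $L$ larger than all its finite distances, and call the resulting risk $\rho^L$. Clearly $\rho^L\ge\rho_F$.

Nearly optimal perturbations for $\rho^L(Z)$ have price at most $2\|Z\|_\infty+1$. Cancel their stagewise moves of length $L$. This preserves (1), does not raise the price, and changes the payoff by at most $2\|Z\|_\infty\mathbb E[W\mathbf 1_{D\ge L}]$. Coercivity therefore gives $\rho^L\to\rho_F$.

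The one-period functionals decomposing $\rho^L$ are 1-Lipschitz functions on finite-dimensional spaces and vanish at zero. Along a subsequence they converge locally uniformly, and their limits decompose $\rho_F$. □

## EC.3. Proof of Theorem 2

Condition (1) was automatic in Steps 1–4. Thus either (I) or (II) gives (EC.2) and (EC.3), and Step 5 then shows that $F$ is equivalent to $F_{\tau,c}$. To obtain (III), it suffices to exclude $c(a)<\infty$ for $a>0$. Suppose there is such an $a$. Let $\Xi_1=\{0,a\}$, and let $\Xi_2=\{0,1\}$ with infinite distance.

Under (I), take $\widehat{\mathbb P}=\frac12\delta_{(0,0)}+\frac12\delta_{(a,1)}$. Set $Z(0,\cdot)=y$ and $Z(a,j)=j$. Then (EC.5) holds with $u_0=-c(a)$ and $u_1=1$. The argument of Step 4 gives $u_1-u_0=c(a)$, a contradiction.

Under (II), take nominal law $\delta_0$ on $\Xi_1$ and the uniform law on $\Xi_2$. Set $Z(0,\cdot)=f$ and $Z(a,\cdot)=y+c(a)$. By (EC.3), the anticipative risk is $\mathsf e_\tau(\max\{f,y\})$. Decomposability makes it equal to $\max\{h,y\}$ for every $y$, where $h=\rho_{2|0}(f)$. Small $y$ gives $h=\mathsf e_\tau(f)$. Taking $y=h$ then contradicts strict monotonicity when $f$ is nonconstant.

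Conversely, assume (III). The tower property gives (I), and hence (EC.2) holds with $c=\infty$ away from zero. That inequality bounds the anticipative risk by $\mathsf e_\tau(Z(\widehat\xi))$. The anticipative risk is also at least $\rho_F(Z)$, so the two agree and (II) follows. □

## EC.4. Proof of Theorem 3

Write $A=\ell\log T$. The letter $C$ denotes absolute constants.

### EC.4.1. Preliminaries

For fixed $x$, the minimum in (5) ranges over an interval of length at most one. So does the supremum inside (4). Hoeffding's lemma and induction give

$$g(\infty,c)\le g(\tau,c)\le g(\infty,c)+T/(8\tau). \tag{EC.6}$$

It follows that $v(\cdot,d)$ is concave and

$$v(r,d)\le v(0,d)+\sqrt{Tr/2}. \tag{EC.7}$$

A reweighting of $\widehat{\mathbb P}_t$ has relative entropy at most $\ell$. Thus, for $\tau'\le\tau<\infty$,

$$g(\tau',c)\le g(\tau,c)+(\tau-\tau')T\ell. \tag{EC.8}$$

Finally, $c_n\downarrow c$ implies $g(\tau,c_n)\uparrow g(\tau,c)$. This follows by backward induction, because increasing limits commute with suprema, with $\mathsf e_\tau$, and with minima of lower semicontinuous functions over compact sets.

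**Lemma EC.1.** *Given $m$ policies over $n$ stages with a common initial state, there is a stagewise convex combination whose cost on every path exceeds the least of their costs by at most $3\sqrt{n\log m}$.*

*Proof.* Assume $m\ge2$. Let $l_t^k\in[0,1]$ be the stage cost of policy $k$ along its own trajectory. Put

$$\pi_t^k\propto\exp\Big(-\beta\sum_{s<t}l_s^k\Big),\qquad x_t=\sum_k\pi_t^kx_t^k.$$

Since $\pi_t^k\ge(1-\beta)\pi_{t-1}^k$, indices with laws $\pi_{t-1}$ and $\pi_t$ can be coupled to differ with probability at most $\beta$. Joint convexity gives

$$f_t(x_{t-1},x_t,\xi_t)\le\sum_k\pi_t^kl_t^k+\beta.$$

The exponential weights bound (Cesa-Bianchi and Lugosi 2006, Theorem 2.2) states that

$$\sum_{t,k}\pi_t^kl_t^k\le\min_k\sum_tl_t^k+\frac{\log m}{\beta}+\frac{\beta n}{8}.$$

Choose $\beta=\sqrt{(\log m)/n}$. □

### EC.4.2. The Policy and the Upper Bound

Let $\bar\tau=\sqrt{T/A}$. For each $\tau\in\{j\bar\tau/T:0\le j\le T\}$ and each integer $y\in[0,T]$, consider the costs $c\in\mathcal C_q$ with $g(\tau,c)\le y$. If there are any, let $c_{\tau,y}$ be their pointwise infimum. It belongs to $\mathcal C_q$ and is a decreasing limit of such costs, so $g(\tau,c_{\tau,y})\le y$.

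Let $\Lambda$ be the set of pairs $(\tau,c_{\tau,y})$. Define $x^\circ$ by applying Lemma EC.1 to the policies $x^{\tau,c}$ with $(\tau,c)\in\Lambda$.

Given any $(\tau,c)$, round $\tau$ down to the nearest grid point $\tau'$. Then replace $c$ by $c_{\tau',y}\le c$, where $y=\lceil g(\tau',c)\rceil$. By (EC.6) and (EC.8),

$$\min_{(\tau,c)\in\Lambda}\{g(\tau,c)+\tau r+c(d)\}\le v(r,d)+C\sqrt{TA}. \tag{EC.9}$$

Fix a perturbation, and put $Y_{\tau,c}=K^{x^{\tau,c}}-c(D)-g(\tau,c)$. Proposition 1 gives $\mathsf e_\tau(Y_{\tau,c})\le0$. In particular, $Y_{0,c}\le0$ almost surely. On $\{W>0\}$, define

$$H=\max_{(\tau,c)\in\Lambda,\ \tau>0}\big(Y_{\tau,c}/\tau-\log W\big)^+.$$

Then $\mathbb E_{\mathbb Q}e^H\le1+|\Lambda|$, so $\mathbb E_{\mathbb Q}H\le C\log T$. By Lemma EC.1 and (EC.9), $\mathbb Q$-almost surely,

$$K^{x^\circ}\le v(\log^+W,D)+\bar\tau H+C\sqrt{TA}.$$

Taking expectations and subtracting $F(W,D)$ proves the upper bound.

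### EC.4.3. A Game with Observed Budgets

Fix $d\ge0$. A *move* at stage $t$ is a finitely supported law $\gamma$ of a pair $(\widehat\xi_t,\xi_t)$ at finite distance, with $\widehat\xi_t\in\operatorname{supp}\widehat{\mathbb P}_t$. It spends $(\kappa,a)$, where $\kappa$ is the relative entropy of its first marginal with respect to $\widehat{\mathbb P}_t$. For $q<\infty$, $a$ is the realized value of $\mathsf d(\widehat\xi_t,\xi_t)^q$. For $q=\infty$, we allow only distances at most $d$ and set $a=0$.

On an interval $I$ of stages, define the following recursion, with terminal value zero and budget $z\in\mathbb R_+^2$:

$$u_t(x,z)=\sup_{\gamma:\,(\kappa,a)\le z\text{ a.s.}}\ \mathbb E_\gamma\min_{x'\in X_t}\big\{f_t(x,x',\xi_t)+u_{t+1}(x',z-(\kappa,a))\big\}. \tag{EC.10}$$

The minima are attained, as in (5). In this auxiliary game, the decision maker observes nature's moves and spending.

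Let $u_I(z)$ be the infimum of the initial value over initial states. The initial state affects the value by at most one, and $u_I$ is nondecreasing. Nature can divide its budget in advance. So if $I$ is partitioned into intervals $J$, then

$$u_I\Big(\sum_Jz_J\Big)\ge\sum_Ju_J(z_J). \tag{EC.11}$$

For $\mu=(\tau,\lambda)\in(0,\infty]^2$, consider also the game in which spending is unrestricted but costs $\mu\cdot(\kappa,a)$. By the Gibbs formula, its recursion is (5). The cost $c$ is $\lambda s^q$ if $q<\infty$, and is the $0$–$\infty$ indicator of $[0,d]$ if $q=\infty$. Let $G_I(\mu)$ be the supremum of its value over initial states. Then $G_I\le\sum_JG_J$. Define

$$v_I(z)=\inf_\mu\{G_I(\mu)+\mu\cdot z\},\qquad u_I^*(\mu)=\sup_{z\ge0}\{u_I(z)-\mu\cdot z\}.$$

The function $v_I$ is concave, and backward induction gives $0\le u_I\le v_I\le|I|$.

**Lemma EC.2.** *If $|I|=n$, then $G_I(\mu)\le u_I^*(\mu)+C\sqrt{n\log(2n)}$.*

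*Proof.* Fix the initial state. For every grid budget $z=(i/\tau,j/\lambda)$ with $0\le i,j\le n$, run the minimizing policy of (EC.10). It acts arbitrarily once its budget is exceeded. Denote its cost by $K^z$. Let $K$ be the cost of the combination from Lemma EC.1, whose proof also applies with the additional observations.

By choosing nearly optimal moves in the priced game, nature can ensure that $\mathbb E[K-\mu\cdot\sigma]$ is at least that game's value minus one. Here $\sigma$ is total spending, and nothing is spent on a resource with infinite price. We bound this expectation from above.

Consider the policy for $z$ at a stage where its remaining budget is $(r,b)\ge0$ and nature's move has $\kappa\le r$. Put

$$m=\min_{x'}u_{t+1}\big(x',(r-\kappa,b)\big).$$

On outcomes with $a\le b$, let $H_t$ be the larger of $m$ and the minimum in (EC.10). On the other outcomes, let $H_t=m$. Then $H_t\in[m,m+1]$.

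Now modify the move by cancelling the displacement whenever $a>b$ or that minimum is below $m$. The modified move is affordable and yields at least $H_t$ on each outcome. Hence $\mathbb E_\gamma H_t\le u_t(x,(r,b))$.

Let $M^z$ be the sum of $H_t-\mathbb E_\gamma H_t$ over these stages. It is a martingale sum whose increments have conditional range at most one. On the event $\{\sigma\le z\}$, telescoping gives

$$K^z\le u_I(z)+1+M^z.$$

Hoeffding's lemma gives $\mathbb E\max_z(M^z)^+\le C\sqrt{n\log(2n)}$.

If $\mu\cdot\sigma>n$, then $K-\mu\cdot\sigma\le0\le u_I^*(\mu)$. Otherwise, there is a grid point $z\ge\sigma$ with $\mu\cdot z\le\mu\cdot\sigma+2$. In both cases,

$$K-\mu\cdot\sigma\le u_I^*(\mu)+3+\max_z(M^z)^++C\sqrt{n\log(2n)}.$$

Taking expectations proves the lemma. □

**Lemma EC.3.** *If $|I|=n$, then $v_I(z)\le u_I(z)+C\sqrt{n\log(2n)}$ for every $z\ge0$.*

*Proof.* Let $\Gamma_n$ be the supremum of $v_I(z)-u_I(z)$ over $z$ and intervals of length at most $n$. Then $\Gamma_n\le n$. For $|I|=n\ge32$, partition $I$ into 32 intervals $J$ of length at most $n/16$. Define

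$$\mathcal A_J=\{(z,y)\in\mathbb R_+^2\times\mathbb R:\ y\le u_J(z)\},\qquad\Psi(z)=\sup\Big\{y:(z,y)\in\operatorname{conv}\sum_J\mathcal A_J\Big\}.$$

The function $\Psi$ is finite, concave and nondecreasing. At $z$, choose a supergradient $\mu\ge0$ relative to the smallest face of $\mathbb R_+^2$ containing $z$. Set $\mu_i=\infty$ when $z_i=0$. Then

$$\sum_Ju_J^*(\mu)+\mu\cdot z\le\Psi(z).$$

Zero coordinates of $\mu$ can be made positive at arbitrarily small cost. Since $G_I\le\sum_JG_J$, Lemma EC.2 gives

$$v_I(z)\le\Psi(z)+C\sqrt{n\log(2n)}.$$

The Shapley–Folkman lemma (Starr 1969) states that a point in the convex hull of a sum of subsets of $\mathbb R^3$ is a sum of points from their convex hulls, all but at most three of which lie in the sets themselves. Each $\operatorname{conv}\mathcal A_J$ lies below the graph of $v_J$. Together with (EC.11), this gives

$$\Psi(z)\le u_I(z)+3\Gamma_{\lfloor n/16\rfloor}.$$

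Therefore $\Gamma_n\le3\Gamma_{\lfloor n/16\rfloor}+C\sqrt{n\log(2n)}$. Since $3/\sqrt{16}<1$, induction proves the claim. □

### EC.4.4. The Lower Bound

Fix a policy $x$. Call a weight $w$ *large* if $\log^+w\ge16A$.

**Lemma EC.4.** *For all $w,d\ge0$, there is a perturbation with distance at most $d$ and weight $L$ such that*

$$\mathbb E[LK^x]\ge v(\log^+w,d)-C\sqrt{TA}.$$

*Moreover, $L\le w/(2T)$ if $w$ is large, and $L=1$ otherwise.*

*Proof.* Put $\bar r=\log^+w$. Let $r=\bar r-4\sqrt{A\bar r}$ if $w$ is large, and $r=0$ otherwise. Concavity and (EC.7) give

$$v(\bar r,d)-v(r,d)\le\sqrt{8TA}.$$

Give nature the budget $z=(r,d^q)$, or $z=(r,0)$ when $q=\infty$. Then $v_{[T]}(z)\ge v(r,d)$. By Lemma EC.3, nearly optimal moves in (EC.10) earn at least $v(r,d)-C\sqrt{T\log T}$ against $x$.

To turn these moves into a perturbation, draw $\widehat\xi_t$ from $\widehat{\mathbb P}_t$ and $\xi_t$ from the conditional law under the move. Let $L_t$ be the density of the move's first marginal at $\widehat\xi_t$. Once a density vanishes, make no further displacements. With weight $L'=\prod_tL_t$, the reweighted law $\mathbb Q$ is the law of the play. The distance is at most $d$ on every path. If $w$ is not large, then $L'=1$ and we are done.

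Suppose $w$ is large. For $0<s\le1/p_{\min}$,

$$s\log^2s\le\ell\,(s\log s-s+1).$$

For $s\le1$, this follows from $e^y\ge1+y+y^2/2$ with $y=-\log s$. For $s\ge1$, it follows from $y-1+e^{-y}\ge y^2/(2+y)$ with $y=\log s$. Thus the conditional second moment of $\log L_t$ under $\mathbb Q$ is at most $\ell\kappa_t$.

Put $\eta=\sqrt{A/\bar r}\le1/4$ and $\epsilon=\eta/\ell$. Using $e^y\le1+y+y^2$ for $y\le1$, we obtain

$$\mathbb E_{\mathbb Q}[L_t^\epsilon\mid\text{past}]\le\exp\big(\epsilon(1+\eta)\kappa_t\big).$$

Since $\sum_t\kappa_t\le r$, Markov's inequality shows that, with $\mathbb Q$-probability at least $1-1/T$,

$$\log L'\le(1+\eta)r+A/\eta\le\bar r-2\sqrt{A\bar r}\le\bar r-\log(4T).$$

Restrict $L'$ to this event and renormalize to obtain $L$. Then $L\le w/(2T)$. Since $0\le K^x\le T$, the payoff falls by at most one. □

Now fix a separated model $F$ and a pair $(W,D)$. Let its values be $(w_k,d_k)$, with probabilities $p_k$, and put $Q_k=p_kw_k$. For each $k$, take the perturbation from Lemma EC.4, with weight $L_k$. We combine these into a perturbation with weight $W'$ and distance $D'$ whose price is at most $F(W,D)$.

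For large $w_k$, put $m_k=Q_k/(2T)\ge p_k$. Since $\Pr(W\le2)\ge1/2$,

$$\alpha:=\frac{\sum_{k:\,w_k\text{ large}}(m_k-p_k)}{\Pr(W\le2)}\le\frac1T.$$

Before the first stage, independently of $\widehat\xi$, select a mode $k$ with probability

- $m_k$ if $w_k$ is large;
- $(1-\alpha)p_k$ if $w_k\le2$;
- $p_k$ otherwise.

These probabilities sum to one. In mode $k$, run the $k$th perturbation. If $w_k$ is not large, set $W'=w_k$.

If $w_k$ is large, accept the path with probability $2TL_k/w_k\le1$. Accepted paths receive weight $w_k$. Rejected paths receive an independent weight with the law of $W$ given $W\le2$. In these modes, also toss an independent coin before the first stage. With probability $1/T$, only simulate the displacements, to compute $L_k$, and output $\xi=\widehat\xi$.

This construction satisfies (1). Acceptance in mode $k$ has total probability $p_k$, and the rejected paths replace exactly the mass removed from $\{W\le2\}$. Hence $W'$ has the law of $W$.

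In a large mode, the reweighted probability of paths that may be displaced is at most

$$(1-1/T)(Q_k+2m_k)\le Q_k.$$

In every other mode it is also at most $Q_k$. Since $D'\le d_k$ in mode $k$,

$$\mathbb E[W'\mathbf 1_{D'>y}]\le\mathbb E[W\mathbf 1_{D>y}]\qquad\text{for all }y\ge0.$$

By monotone coupling, there is $D''\le D$ whose law under the weight $W$ equals that of $D'$ under $W'$. Separation and monotonicity give

$$F(W',D')=F(W,D'')\le F(W,D).$$

Finally, discarding the nonnegative contributions of rejected and simulated paths,

$$\mathbb E[W'K^x]\ge(1-1/T)\sum_kQ_k\,\mathbb E[L_kK^x]\ge\mathbb E[W\,v(\log^+W,D)]-C\sqrt{TA}.$$

Taking the supremum over $(W,D)$ proves $\rho_F(K^x)\ge\Phi(F)-C\sqrt{TA}$ for every policy $x$. □

## EC.5. Proof of Proposition 2

Let $\Xi_t=\{0,1\}$, $X_t=[0,1]$, $x_0=1/2$ and $f_t=|x_{t-1}-\xi_t|$. Nominally, the $\widehat\xi_t$ are independent and equal one with probability $(1-T^{-1/2})/2$. Consider the radii $0$ and $T^{1/q}$. The first gives the nominal expectation, and the second gives the worst case over all paths.

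Suppose a policy is within $\delta$ of optimal for both. Put

$$Y=T/2-K^x=\sum_t(1/2-x_{t-1})(1-2\xi_t).$$

The constant policy $1/2$ costs $T/2$ on every path, so $Y\ge-\delta$ on every path. Comparing with the policy that always chooses zero gives

$$\mathbb E_{\widehat{\mathbb P}}Y\ge\frac{T-1}{2\sqrt T}-\delta.$$

Now let $\mathbb E$ refer to independent fair bits. Then $\mathbb EY=0$, so $\mathbb EY^+\le\delta$, and $\mathbb EY^2\le T/4$. The density $L$ of $\widehat{\mathbb P}$ satisfies

$$\mathbb EL^4=(1+6/T+1/T^2)^T\le e^7.$$

By Hölder's inequality,

$$\frac{T-1}{2\sqrt T}-\delta\le\mathbb E[LY^+]\le(\mathbb EL^4)^{1/4}(\mathbb EY^+)^{1/2}(\mathbb EY^2)^{1/4}\le e^{7/4}\,\delta^{1/2}(T/4)^{1/4}.$$

This forces $\delta\ge c_0\sqrt T$ for an absolute constant $c_0>0$. □
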